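# Least Squares Solutions of Ordinary Differential Equations on Long Intervals: Linear Period Maps on Tori and Salem Numbers

Claude

*Autonomous unpublished manuscript*

## Introduction

We study the accuracy of least squares solutions when the interval is long and the equation is unstable. Among the solutions of

$$\frac{dx}{dt}=X(t,x),\qquad t\ge 1,$$

with initial values in a compact set, let $\hat x$ minimize

$$J(y)=\frac12\sum_{j=1}^N{}^t[L_jy(t_j)-d_j][L_jy(t_j)-d_j],\qquad t_j=j .$$

Suppose that the data $d_j$ come from a true solution $x$, with independent Gaussian errors of standard deviation $\sigma$. We ask whether $\hat x$ approaches $x$ in mean square as $N\to\infty$.

Banks and Groome [1], Urabe [16] and Mitsui [15] studied local iterations for computing a minimal point with $N$ fixed. Mitsui reduces the problem to the search for an initial value, with the proviso that the equation is stable. Two general results bear on our question. McGoff and Nobel [14] proved that least squares separates signal from noise when the topological entropy is zero. Lalley [11] and Lalley and Nobel [12] proved that no method can do so when homoclinic pairs are abundant, as they are for hyperbolic maps. Neither result applies to an irreducible ergodic automorphism of a torus with eigenvalues on the unit circle. Such a map has positive entropy but no homoclinic pair at all [13].

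We treat equations whose period map acts on an invariant $D$-dimensional torus as an automorphism $A$. The initial values range over this torus, and the $L_j$ satisfy an observability condition. The results are as follows.

1. For diagonalizable $A$ there are only two possibilities. Either, for small $\sigma$, the expected total squared error of $\hat x$ is $O(\sigma^2\log N)$ for every true solution, or no estimate is consistent for any $\sigma>0$. An inequality for the two-point boundary value problem decides between them (Theorems 1 and 2).

2. The second case occurs if the characteristic polynomial has an irreducible factor with a root off the unit circle and at most two roots on it (Theorem 3). Hence, **for $D\le5$, least squares is consistent if and only if the entropy is zero.** For diagonalizable $A$ without homoclinic pairs, the limiting error is nevertheless smaller than $e^{-K/\sigma^2}$ for every $K$, as $\sigma\to0$ (Theorem 4).

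3. For the companion matrix of a Salem number $\lambda$, consistency for some $\sigma$ is equivalent to the existence of a self-similar measure of dimension one with ratio $1/\lambda$, in a class specified in §4 (Theorem 5).

4. **If $\lambda$ is a Salem number of degree four, every self-similar measure with ratio $1/\lambda$ and finitely many integer digits has dimension less than one** (Theorem 6). This includes the Bernoulli convolutions for $\lambda=1.72208\ldots$ and $\lambda=1.88320\ldots$.

The last result concerns an old problem. For Pisot numbers $\lambda\in(1,2)$, Erdős [6] proved that the Bernoulli convolution is singular, and Garsia [9] proved the entropy inequality which shows that its dimension is less than one. By Hochman [10] and Varjú [17], the dimension can be less than one only for algebraic $\lambda$ with an entropy deficit. Breuillard and Varjú [4] extended Garsia's inequality to algebraic numbers with no conjugate on the unit circle. We know of no published non-Pisot $\lambda\in(1,2)$ with dimension less than one. We have an unverified recollection of a recent announcement of *singularity* at quartic Salem parameters. We claim no priority for that weaker property, or for any construction shared with such work.

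Section 1 gives a sufficient condition valid for general equations, and Section 2 proves its necessity on tori. Section 3 contains the main construction, which repeatedly doubles the squared norm of an almost homoclinic orbit while cubing its defect. Section 4 deals with Salem numbers, and Section 5 gives an explicit equation. Salem numbers of degree six or more remain undecided.

## §1. The Least Squares Solution

Let $X$ be smooth, and let $M\subset\mathbf R^n$ be compact. Denote by $\mathscr S$ the set of solutions with $x(1)\in M$, all assumed to exist for $t\ge1$. Put

$$\|x\|_N^2=\sum_{j=1}^N|x(j)|^2 .$$

The data are $d_j=L_jx(j)+\sigma\xi_j$, where $x\in\mathscr S$ and the $\xi_j$ are independent standard normal vectors. The *least squares solution* $\hat x$ is any measurable choice of a global minimal point of $J$ in $\mathscr S$. The letters $c,C$ denote positive constants independent of $N$, $\sigma$ and $x$.

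**Assumption 1.** The matrices $L_j$ are uniformly bounded. There are $l_0>0$ and $N_0\ge2$ such that

$$\sum_{j=1}^N|L_j(x(j)-y(j))|^2\ge l_0\|x-y\|_N^2\qquad(x,y\in\mathscr S,\ N\ge N_0).$$

This holds, for instance, if every $L_j$ is the identity. Below we take $N\ge N_0$ whenever $\hat x$ is considered.

Put $\zeta(y)=\sum_{j\le N}{}^t\xi_jL_j(y(j)-x(j))$. Then

$$J(y)-J(x)=\frac12\sum_{j=1}^N|L_j(y(j)-x(j))|^2-\sigma\zeta(y). \tag{1.1}$$

The standard deviation of $\zeta(y)-\zeta(y')$ is comparable to $\|y-y'\|_N$.

We use three standard facts [3]. Let $\mathscr N(\varepsilon)$ be the largest number of points of a set $B\subset\mathscr S$ at mutual distances at least $\varepsilon$. The inequalities of Sudakov and Dudley give

$$c\,\varepsilon\sqrt{\log\mathscr N(\varepsilon)}\le \mathbf E\sup_B\zeta\le C\int_0^{\operatorname{diam}B}\sqrt{\log\mathscr N(u)}\,du . \tag{1.2}$$

Further, let $B\subset B_R=\{y:\|y-x\|_N\le R\}$. By Gaussian concentration, $\sup_B\zeta$ deviates from its mean by more than $u$ with probability at most $2e^{-cu^2/R^2}$.

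The first lemma is the usual peeling argument.

**Lemma 1.** *If $\mathbf E\sup_{B_R}\zeta\le l_0R^2/(16\sigma)$ for all $R\ge R_0>0$, then $\mathbf E\|\hat x-x\|_N^2\le R_0^2+C\sigma^2$.*

*Proof.* If $R/2<\|\hat x-x\|_N\le R$, then (1.1) gives $\sup_{B_R}\zeta\ge l_0R^2/(8\sigma)$. For $R\ge R_0$ this has probability at most $2e^{-cR^2/\sigma^2}$. Multiply by $R^2$ and sum over $R=2^iR_0$, $i\ge1$. □

The following condition limits the sensitivity of a solution to its two boundary values.

**Condition (B).** There is $b\ge1$ such that, for all $x,y\in\mathscr S$ and $N\ge2$,

$$\|x-y\|_N\le N^b\exp\bigl(b\|x-y\|_N^2\bigr)\,\{|x(1)-y(1)|+|x(N)-y(N)|\}. \tag{1.3}$$

**Theorem 1.** *Under Assumption 1 and Condition (B), there is $\sigma_0>0$ such that*

$$\mathbf E\|\hat x-x\|_N^2\le C\sigma^2\log N$$

*for every $x\in\mathscr S$ and $\sigma\le\sigma_0$. If (1.3) holds without the exponential factor, no restriction on $\sigma$ is needed.*

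*Proof.* Take an $\varepsilon$-separated subset of $B_R$, where $\varepsilon\le R$. The pairs $(y(1),y(N))$ lie in a ball of radius $R$ in $\mathbf R^{2n}$. By (1.3) their mutual distances are at least $\frac12\varepsilon N^{-b}e^{-4bR^2}$. Comparison of volumes gives

$$\log\mathscr N(\varepsilon)\le C\{\log N+R^2+\log(R/\varepsilon)\}. \tag{1.4}$$

Hence $\mathbf E\sup_{B_R}\zeta\le CR(\sqrt{\log N}+R)$ by (1.2). For small $\sigma$, Lemma 1 applies with $R_0=C\sigma\sqrt{\log N}$. Without the exponential factor, the term $R^2$ disappears from (1.4), and the lemma applies for every $\sigma$. □

## §2. Loops of a Linear Period Map

Let $\mathbf T^D=\mathbf R^D/\mathbf Z^D$. For a point of a torus, $|z|$ means its distance from $0$. An *orbit* of $A\in GL_D(\mathbf Z)$ is a sequence $(z_j)_{j\in\mathbf Z}$ in $\mathbf T^D$ with $z_{j+1}=Az_j$.

**Assumption 2.** There are $A\in GL_D(\mathbf Z)$ and a smooth embedding $\iota:\mathbf T^D\to\mathbf R^n$ with image $M$, such that every $x\in\mathscr S$ satisfies $x(j)=\iota(z_j)$, $j\ge1$, for an orbit $z$.

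Since $\iota$ is bi-Lipschitz, we identify solutions with orbits, changing distances by bounded factors only. Differences of orbits are orbits. Thus Condition (B) is equivalent to (1.3) for the pairs of orbits $(z,0)$, with another $b$.

Suppose that $A$ is diagonalizable over $\mathbf C$. Write $\mathbf R^D=V^s\oplus V^c\oplus V^u$, according as the eigenvalues have modulus less than, equal to, or greater than one. Write $v=v^s+v^c+v^u$ accordingly. The powers of $A$ and $A^{-1}$ are bounded on $V^c$.

Fix $\delta>0$ with $(1+\|A\|)\delta<1/2$. If $|z_j|<\delta$ for $1\le j\le\ell$, the shortest lifts of these points form an orbit of $A$ in $\mathbf R^D$. Consequently

$$\max_{1\le j\le\ell}|z_j|<\delta\quad\Longrightarrow\quad\max_{1\le j\le\ell}|z_j|\le C(|z_1|+|z_\ell|). \tag{2.1}$$

We call an orbit $z$, together with $\ell\ge2$ and $\eta>0$, a *$\kappa$-loop* if

$$E:=\|z\|_\ell^2\ge\delta^2,\qquad |z_1|,|z_\ell|\le\eta,\qquad \ell\eta^2\le e^{-\kappa E}. \tag{2.2}$$

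**Lemma 2.** *If $A$ is diagonalizable and Condition (B) fails, there are $\kappa$-loops for every $\kappa$.*

*Proof.* Let $(z,0)$ violate (1.3) with $N=\ell$ and with $b\ge\kappa$ large. By (2.1), $E\ge\delta^2$. We may take $\eta=\sqrt E\,\ell^{-b}e^{-bE}$, and then $\ell\eta^2\le Ee^{-2bE}\le e^{-bE}$. □

We next join many copies of a loop. Their defects in $V^c$ do not decay, so we balance them by a theorem of Bárány and Grinberg [2]: vectors $w_1,\dots,w_K$ in the unit ball of $\mathbf R^D$ can be given signs so that all partial sums have norm at most $2D$.

**Lemma 3.** *Let $A$ be diagonalizable, and let a $\kappa$-loop be given with $\kappa\ge C$. For every large $N$ there are a finite set $\mathscr P$ of orbits and a number $R$ such that*

$$R^2\ge\frac{cN}{\ell e^{\kappa E/2}},\qquad \log\#\mathscr P\ge\frac{\kappa R^2}{8},\qquad \|y\|_N\le2R,\qquad\|y-y'\|_N\ge\frac R2 \tag{2.3}$$

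*for distinct $y,y'\in\mathscr P$. The constants $c,C$ do not depend on the loop.*

*Proof.* Put $s=\lceil e^{\kappa E/2}\rceil\ge16$, $K=\lfloor N/(s\ell)\rfloor$ and $R^2=KE$. Divide the first $Ks\ell$ times into $K$ groups, each consisting of $s$ blocks of length $\ell$. A word in $\{1,\dots,s\}^K$ selects one block from each group.

A Hamming ball of radius $K/2$ contains at most $2^Ks^{K/2}$ words. A greedy choice therefore gives at least $s^{K/4}$ words, any two of which differ in at least $K/2$ places. The logarithm of their number is at least $\kappa R^2/8$.

For each of these words, define a sequence $p$ as follows. On the selected block of the $i$-th group it equals $\epsilon_i(z_1,\dots,z_\ell)$, with a sign $\epsilon_i$ to be chosen. Elsewhere it is zero. Whatever the signs, $\|p\|_N=R$, and sequences belonging to different words are at distance at least $R$.

We have $p_j-Ap_{j-1}\equiv e_j\pmod{\mathbf Z^D}$, where each selected block contributes two vectors of norm at most $C\eta$ to the sequence $(e_j)$, one at each end. Put

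$$v_j=\sum_{l\le j}A^{j-l}(e_l^s+e_l^c)-\sum_{l>j}A^{j-l}e_l^u .$$

Then $v_j-Av_{j-1}=e_j$, so $y=p-v$ is an orbit. The components $v_j^s$ and $v_j^u$ are $O(\eta)$.

The $i$-th selected block contributes $\epsilon_iw_i$ to $\sum_lA^{-l}e_l^c$, where $|w_i|\le C\eta$. At any time at most one such contribution is incomplete. Choosing the signs by the theorem just quoted, we obtain $|v_j^c|\le C\eta$ for all $j$. Hence

$$\|y-p\|_N^2\le CN\eta^2\le CKs\ell\eta^2\le CKe^{-\kappa E/2}\le R^2/16,$$

if $\kappa$ is large. These orbits form $\mathscr P$. □

We say that *recovery fails with error $\varepsilon>0$* at the level $\sigma$ if both of the following hold.

(a) For every $x\in\mathscr S$, almost surely $\liminf_N N^{-1}\|\hat x-x\|_N^2\ge\varepsilon$.

(b) If the initial value is distributed by the Haar measure of the torus, independently of the errors, then every estimate $\tilde x$ of $x(1),\dots,x(N)$ satisfies $\liminf_NN^{-1}\mathbf E\|\tilde x-x\|_N^2\ge\varepsilon$.

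**Lemma 4.** *Suppose that an invariant subtorus on which $A$ is diagonalizable carries a $\kappa$-loop with $\kappa\ge C(1+\sigma^{-2})$. Then recovery fails with error $c\,\ell^{-2}e^{-\kappa E}$.*

*Proof.* Apply Lemma 3 in the subtorus. Translation by a fixed orbit preserves the distances in (2.3).

(a) Let $B$ be the translate of $\mathscr P$ by the true orbit. By (1.2), $\mathbf E\max_B\zeta\ge2c_1\sqrt\kappa R^2$ for a constant $c_1>0$. Since $R^2$ grows linearly in $N$, concentration and the Borel–Cantelli lemma give $\max_B\zeta\ge c_1\sqrt\kappa R^2$ for all large $N$, almost surely. By (1.1),

$$\sigma\zeta(\hat x)\ge J(x)-J(\hat x)\ge c_1\sigma\sqrt\kappa R^2-CR^2\ge\sigma R^2 .$$

On the other hand, Schwarz's inequality and the law of large numbers give $\zeta(\hat x)\le C\sqrt N\|\hat x-x\|_N$ for large $N$. Thus $N^{-1}\|\hat x-x\|_N^2\ge c(R^2/N)^2$.

(b) Write the true orbit as $u+y$, where $u$ is Haar distributed and $y$ is independent and uniform in $\mathscr P$. Reveal $u$ to the estimator. The relative entropy between the laws of the data for $u+y$ and for $u$ is at most $CR^2/\sigma^2$. So the mutual information between $y$ and the data, given $u$, is at most $\frac14\log\#\mathscr P$.

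By Fano's inequality [5], every guess of $y$ is wrong with probability at least $1/2$. Taking the guess nearest to $\tilde x$, we find $\mathbf E\|\tilde x-x\|_N^2\ge cR^2$. □

Theorem 1 and Lemmas 2 and 4 give the following alternative.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $A$ diagonalizable. If Condition (B) holds, then $\mathbf E\|\hat x-x\|_N^2\le C\sigma^2\log N$ for all small $\sigma$ and every true solution. If it does not hold, recovery fails with a positive error at every level $\sigma>0$.*

## §3. Two Eigenvalues on the Unit Circle

Let $|\beta|=1$, where $\beta$ is not a root of unity. For $i\ge0$ put $Q_i=2^{i+4}4^{3^i}$. Let $k_i$ be the least minimal point of $|1-\beta^k|$ on $1\le k\le Q_i$, and put $q_i=2^ik_i$.

The sequence $k_i$ is nondecreasing, and Dirichlet's theorem gives $|1-\beta^{k_i}|\le2\pi/Q_i$. Therefore

$$|1-\beta^{q_i}|\le\tfrac12\,4^{-3^i},\qquad q_{i+1}\ge2q_i,\qquad q_i\le4^{i+2}4^{3^i}. \tag{3.1}$$

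Fix $r\ge0$. For $w\ge r$ define

$$P_w(T)=\prod_{i=r}^{w-1}(1-T^{q_i})=\sum_t\epsilon_tT^t,\qquad h_w(j)=\sum_{t\le j}\epsilon_t\beta^{-t},\qquad N_w=4^{3^w}.$$

By (3.1), $\deg P_w\le q_w-q_r$. Hence $P_w$ has exactly $2^{w-r}$ nonzero coefficients, all equal to $\pm1$, and their exponents are at least $q_r$ apart.

**Lemma 5.** *With constants depending only on $\beta$ and $r$,*

$$\deg P_w\le C4^w4^{3^{w-1}},\qquad|P_w(\beta^{-1})|\le C2^{-w}2^{-3^w},\qquad\sum_{j\le N_w}|h_w(j)|^2\le C2^w .$$

*Proof.* The first two estimates follow from (3.1), since $2\sum_{i=r}^{w-1}3^i=3^w-3^r$. They imply

$$(q_w+N_w)\,|P_w(\beta^{-1})|^2\le C. \tag{3.2}$$

The function $h_w$ vanishes for $j<0$ and equals $P_w(\beta^{-1})$ for $j\ge q_w$. Moreover,

$$h_{w+1}(j)=h_w(j)-\beta^{-q_w}h_w(j-q_w).$$

Thus, on $[0,q_{w+1})$, the function $h_{w+1}$ is the sum of three parts:

- two copies of $h_w|_{[0,q_w)}$ with disjoint supports, multiplied by numbers of modulus one;
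- the constant $P_w(\beta^{-1})$ on $[q_w,2q_w)$;
- the constant $P_{w+1}(\beta^{-1})$ on $[2q_w,q_{w+1})$.

Let $H_w$ be the $l^2$-norm of $h_w$ on $[0,q_w)$. By (3.2), $H_{w+1}\le\sqrt2H_w+C$, whence $H_w^2\le C2^w$. The remaining terms $q_w\le j\le N_w$ contribute at most $C$, again by (3.2). □

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that the characteristic polynomial of $A$ has an irreducible factor over $\mathbf Q$ with at least one root off the unit circle and at most two roots on it. Then recovery fails with a positive error at every level $\sigma>0$. For $\sigma\le1$ it fails with error*

$$\exp(-C\sigma^{-p}),\qquad p=\frac{2\log3}{\log(3/2)}=5.41\ldots .$$

*Proof.* Let $f$ be the factor. The iterates of a nonzero integer vector in $\ker f(A)$ span a rational subspace on which the characteristic polynomial is $f$. By Lemma 4 we may work in the corresponding subtorus. So we assume that $f$ is the characteristic polynomial of $A$, which is then diagonalizable.

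Either $V^c=0$, or $A$ acts on $V^c\cong\mathbf C$ as multiplication by a number $\beta$ as above. In the first case take $P=1$, and omit the terms in $V^c$ below. In the second take $P=P_w$, with $r=0$.

Fix a nonzero $m\in\mathbf Z^D$. Since $|\det A|=1$, we have $V^u\ne0$, and irreducibility gives $m^u\ne0$. Put

$$g_l=A^lm^u\quad(l<0),\qquad g_l=-A^lm^s\quad(l\ge0).$$

This sequence decays exponentially in both directions. Consider the orbit $z_j=A^jP(A^{-1})m^u$. Since $A^lm$ is an integer vector,

$$z_j\equiv\sum_t\epsilon_tg_{j-t}-A^j\sum_{t\le j}\epsilon_tA^{-t}m^c\pmod{\mathbf Z^D}. \tag{3.3}$$

By Young's inequality, the first term has $l^2$-norm at most $2^{w/2}\sum_l|g_l|$. The second has norm at most $C|h_w(j)|$. Lemma 5 therefore yields

$$\sum_{j\le N_w}|z_j|^2\le C2^w .$$

Take an integer $a$ equal to a sufficiently large constant times $3^w$. For $j\le-a$ and for $j\ge\deg P+a$, formula (3.3) gives $|z_j|\le\eta:=C2^{-3^w}$.

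The orbit is not small everywhere. Indeed, the roots of $P$ are roots of unity, so $P(A^{-1})m^u$ is a nonzero vector of $V^u$. At the first $j$ for which its $j$-th iterate has norm at least $\delta$, that norm is less than $1/2$. Hence $|z_j|\ge\delta$. For large $w$ this time belongs to $[-a,\deg P+a]$.

Shift this interval to $[1,\ell]$. For large $w$ we have obtained

$$\delta^2\le E\le C2^w,\qquad\ell\le C4^w4^{3^{w-1}},\qquad\ell\eta^2\le2^{-3^w}.$$

This is a $\kappa$-loop with $\kappa=c(3/2)^w$. Choose the least large $w$ for which Lemma 4 applies. The resulting error is at least $\exp(-C3^w)$, and $3^w\le C\sigma^{-p}$ when $\sigma\le1$. □

**Corollary.** *Let Assumptions 1 and 2 hold with $D\le5$. If all eigenvalues of $A$ lie on the unit circle, that is, if the entropy is zero, then $\mathbf E\|\hat x-x\|_N^2\le C\sigma^2\log N$ for every $\sigma$. Otherwise recovery fails with a positive error at every level $\sigma>0$.*

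*Proof.* In the first case the powers of $A$ grow polynomially, so (1.3) holds without the exponential factor.

In the second case take an irreducible factor with a root off the circle. If it also has a root $\beta$ on the circle, then $\beta\ne\pm1$ and $1/\beta=\bar\beta$ is a root. The factor is then reciprocal and of even degree. Its degree must be four, and exactly two roots lie on the circle. Theorem 3 applies in either event. □

When the factor has no root on the circle, the choice $P=1$ gives $\kappa$-loops with $E\le C$ and $\ell\le C\kappa$. Recovery then fails with error $e^{-C/\sigma^2}$ for $\sigma\le1$. The next theorem shows that the failure without homoclinic pairs is of a strictly smaller order.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that $A$ is diagonalizable and has no nonzero orbit with $\sum_{j\in\mathbf Z}|z_j|^2<\infty$. Then, for every $K>0$, all sufficiently small $\sigma$, and every true solution,*

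$$\limsup_{N\to\infty}N^{-1}\mathbf E\|\hat x-x\|_N^2\le e^{-K/\sigma^2}.$$

*Proof.* Fix $E_0\ge D$. There is $C_0=C_0(E_0)\ge1$ such that

$$\|z\|_\ell^2\le8E_0\quad\Longrightarrow\quad\max_{1\le j\le\ell}|z_j|\le C_0(|z_1|+|z_\ell|). \tag{3.4}$$

Otherwise (2.1) gives a sequence of such segments, each containing a point of norm at least $\delta$, whose end points tend to zero. By continuity of $A^{\pm1}$, the times from this point to both ends tend to infinity. Centering at the point and passing to a subsequence, we obtain a nonzero square summable orbit, a contradiction.

Put $\varepsilon_0=e^{-2K/\sigma^2}$ and $\ell_0=\lceil E_0/\varepsilon_0\rceil$, and let $R^2\ge\varepsilon_0N$. Cut an orbit with $\|z\|_N\le R$ into pieces from left to right. End a piece as soon as its squared norm reaches $E_0$ or its length reaches $\ell_0$. Each piece has squared norm at most $2E_0$. For large $N$ there are at most $k=\lfloor3R^2/E_0\rfloor$ pieces, and at most $(\ell_0+1)^k$ possible cuttings.

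Suppose that two orbits have the same cutting, and that corresponding end points are closer than $\varepsilon/(2C_0\sqrt N)$. By (3.4), their distance is less than $\varepsilon$. Since $\sqrt N\le R/\sqrt{\varepsilon_0}$, the ball of radius $R$ satisfies

$$\log\mathscr N(\varepsilon)\le\frac{CR^2}{E_0}\Bigl\{\log\frac{C_0E_0}{\varepsilon_0}+\log\frac R\varepsilon\Bigr\}\qquad(\varepsilon\le R),$$

where $C$ does not depend on $E_0$ or $K$. For small $\sigma$ and $R^2\ge C\varepsilon_0N$, inequality (1.2) now gives

$$\mathbf E\sup_{B_R}\zeta\le C\sqrt{K/E_0}\;R^2/\sigma .$$

Take $E_0$ sufficiently large in terms of $K$. Lemma 1 bounds the upper limit by $C\varepsilon_0$, which is at most $e^{-K/\sigma^2}$ for small $\sigma$. □

## §4. Salem Numbers and Bernoulli Convolutions

A *Salem number* is an algebraic integer $\lambda>1$ of degree $D\ge4$ whose other conjugates are $1/\lambda$ and $D-2$ numbers on the unit circle. It is a unit. Let $A$ be the companion matrix of its minimal polynomial $f$. The orbits of $A$ are

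$$z_j=(x_j,\dots,x_{j+D-1}),$$

where $(x_j)$ is a sequence in $\mathbf R/\mathbf Z$ satisfying the recurrence with characteristic polynomial $f$.

Let $a_0,a_1,\dots$ be independent random integers with a common finitely supported law, the *digit law*. Put

$$\varphi(x)=\mathbf Ee^{2\pi ia_0x},\qquad Z_N=\sum_{k<N}a_k\lambda^{-k}.$$

Let $\nu$ be the law of $\lim Z_N$. For equally likely digits $\pm1$ it is the Bernoulli convolution. Its Fourier transform is

$$\hat\nu(\omega)=\prod_{k\ge0}\varphi(\omega\lambda^{-k}). \tag{4.1}$$

We recall two classical facts. First, distinct values of $Z_N$ are at distance at least

$$\rho_N=cN^{-D}\lambda^{-N} \tag{4.2}$$

(Garsia [8]). Indeed, their difference multiplied by $\lambda^{N-1}$ is a nonzero algebraic integer whose other conjugates are $O(N)$.

Secondly, $\nu$ is exact dimensional [7]. So its dimension is the limit of its entropy on the mesh $\lambda^{-N}$, divided by $N\log\lambda$. By (4.2), this entropy differs from the Shannon entropy $H(Z_N)$ by $O(\log N)$. Since $H(Z_N)$ is subadditive,

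$$\dim\nu=\lim_N\frac{H(Z_N)}{N\log\lambda}=\inf_N\frac{H(Z_N)}{N\log\lambda}. \tag{4.3}$$

The proof of the next lemma uses a Riesz product, as in the standard estimates for lacunary Fourier coefficients.

**Lemma 6.** *If $\lambda$ is a Salem number and $\dim\nu=1$, then $|\hat\nu(\omega)|\le(\log\omega)^{-1/3}$ for all large $\omega$.*

*Proof.* Put $N=\lceil2\log\omega/\log\lambda\rceil$. Let $W=Z_N+U$, where $U$ is independent and uniform on $[0,\rho_N)$. By (4.2) and (4.3), the differential entropy of $W$ satisfies

$$h(W)=H(Z_N)+\log\rho_N\ge-C\log N.$$

Choose an integer $s$ with $\lambda^s\ge3$. Consider the frequencies $\omega_k=\omega\lambda^{-sk}$, $k\ge0$, which are at least one. Their number is at least $c\log\omega$. Put $\gamma_k=\mathbf Ee^{2\pi i\omega_kW}$. By (4.1),

$$|\gamma_k|\ge|\hat\nu(\omega_k)|-C/\omega\ge|\hat\nu(\omega)|-C/\omega. \tag{4.4}$$

Fix an integrable function $F\ge0$ whose Fourier transform is supported in $(-1/2,1/2)$, and which is at least one on a bounded interval containing the values of $W$ for all $N$. A multiple of a Fejér kernel will do. Put

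$$u_k(x)=\tfrac12\operatorname{Re}\bigl(\bar\gamma_ke^{2\pi i\omega_kx}\bigr),\qquad G=F\prod_k(1+u_k).$$

Every nonempty signed sum of distinct $\omega_k$ has modulus at least $1/2$. Hence $\int G=\int F$. Jensen's inequality gives

$$\mathbf E\log G(W)\le\log\int G-h(W)\le C\log N.$$

Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the left side is at least $\frac14\sum_k|\gamma_k|^2$. Together with (4.4), this shows

$$|\hat\nu(\omega)|\le C\Bigl(\frac{\log\log\omega}{\log\omega}\Bigr)^{1/2}. \qquad\square$$

**Theorem 5.** *Let Assumptions 1 and 2 hold, with $A$ the companion matrix of a Salem number $\lambda$. The following are equivalent.*

(i) *For some $\sigma>0$ and some true solution, $N^{-1}\mathbf E\|\hat x-x\|_N^2\to0$.*

(ii) *Condition (B) holds.*

(iii) *There is a digit law for which $\varphi$ has no real zero and $\dim\nu=1$.*

*Proof.* Theorem 2 gives the equivalence of (i) and (ii).

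Assume (ii). An orbit with $\|z\|_N<\delta$ lifts to $\mathbf R^D$ on $[1,N]$, so the set of such orbits has Haar measure at most $C\lambda^{-N}$. By (1.4), for $R\ge1$ the set $\{\|z\|_N\le R\}$ has measure at most $(Ne^{R^2})^C\lambda^{-N}$.

Take the binomial digit law with parameters $m$ and $1/3$. For $x\in\mathbf R/\mathbf Z$,

$$0<|\varphi(x)|^2=\bigl(1-\tfrac89\sin^2\pi x\bigr)^m\le e^{-3m|x|^2}.$$

The character $z\mapsto\exp(2\pi i\sum n_jx_j)$ is trivial exactly when $\sum n_j\lambda^j=0$. Thus the probability that two independent copies of $Z_{N+D-1}$ coincide is

$$\int\prod_{j=1}^{N+D-1}|\varphi(x_j)|^2\,dz\le\int e^{-(3m/D)\|z\|_N^2}\,dz\le N^C\lambda^{-N},$$

provided that $m$ is large. Shannon entropy is at least minus the logarithm of this probability. Hence (4.3) gives $\dim\nu=1$.

Conversely, suppose that (ii) fails and that $\varphi$ has no real zero. Then $|\varphi(x)|\ge e^{-C|x|^2}$ on $\mathbf R/\mathbf Z$. Take a $\kappa$-loop from Lemma 2, with $\kappa$ large. Let $v$ and $v'$ be the shortest lifts of $z_1$ and $z_\ell$, and put

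$$y_j=z_j-A^{j-1}(v^s+v^c)-A^{j-\ell}(v')^u.$$

The point $y_1$ has a lift in $V^u$ of norm $O(\eta)$. So the first coordinate of $y_j$ is $\theta\lambda^j$ modulo one, for a real $\theta=O(\eta)$. The point $y_\ell$ has a lift in $V^s\oplus V^c$ of norm $O(\eta)$, so $|y_j|\le C\eta$ for $j\ge\ell$. Also $|y_j-z_j|\le C\eta$ on $[1,\ell]$. In particular $\|y\|_\ell\ge\delta/2$, which forces $|\theta|\lambda^\ell\ge c$.

Put $N=\ell+\lceil\eta^{-2}\rceil$ and $\omega=|\theta|\lambda^N$. Then $\sum_{j\le N}|y_j|^2\le CE$, and (4.1) and (2.2) give

$$|\hat\nu(\omega)|\ge e^{-CE},\qquad\log\omega\ge c\eta^{-2}\ge ce^{\kappa E}.$$

Since $E\ge\delta^2$ and $\kappa$ is arbitrary, Lemma 6 shows that $\dim\nu<1$. □

For degree four, Theorems 3 and 5 already give $\dim\nu<1$ when $\varphi$ has no zero. For the Bernoulli convolution, however, $\varphi(x)=\cos2\pi x$. We now show that the zeros can be avoided.

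**Theorem 6.** *Let $\lambda$ be a Salem number of degree four. Then $\dim\nu<1$ for every finitely supported digit law on $\mathbf Z$.*

*Proof.* Let $\lambda^{-1},\beta,\bar\beta$ be the other conjugates. The proof has three stages.

*First stage.* The function $\varphi$ has finitely many zeros modulo one, none of them an integer. Since $\mathbf Z[\lambda]/\mathbf Z$ is a free abelian group, there is an integer $m\ge1$ such that $\varphi$ has no zero in $m\mathbf Z[\lambda]+\mathbf Z$. Put

$$\alpha=m(1-\lambda^k),\qquad\alpha'=m(1-\lambda^{-k}),\qquad\alpha''=m(1-\beta^k).$$

Choose $k\ge1$ so that $\varphi$ has no zero on $[-2|\alpha''|,2|\alpha''|]$. Taking traces, we have

$$\alpha\lambda^l+\alpha'\lambda^{-l}+2\operatorname{Re}(\alpha''\beta^l)\in\mathbf Z\qquad(l\in\mathbf Z). \tag{4.5}$$

Let $\Lambda$ be the closure in $\mathbf R/\mathbf Z$ of the numbers $\pm\alpha\lambda^l$ and $\pm\alpha'\lambda^{-l}$, $l\in\mathbf Z$. These numbers belong to $m\mathbf Z[\lambda]$. By (4.5), their limit points as $l\to\pm\infty$ lie in the above interval modulo one. Hence $\varphi$ has no zero on some closed neighbourhood $\Lambda'$ of $\Lambda$, and

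$$|\varphi(x)|\ge e^{-C|x|^2}\qquad(x\in\Lambda'). \tag{4.6}$$

*Second stage.* Use the polynomials of §3 with $w>r$, and put $\theta_w=\alpha P_w(\lambda^{-1})$. Let $g_l=\alpha\lambda^l$ for $l<0$ and $g_l=-\alpha'\lambda^{-l}$ for $l\ge0$. By (4.5),

$$\theta_w\lambda^j\equiv\sum_t\epsilon_tg_{j-t}-2\operatorname{Re}\bigl(\alpha''\beta^jh_w(j)\bigr)\pmod1. \tag{4.7}$$

We claim that, if $r$ is large, all these points lie in $\Lambda'$. In this stage $o(1)$ refers to $r\to\infty$, uniformly in $w$ and $j$.

Every exponent $t$ occurring in $P_w$ satisfies $\beta^t=1+o(1)$, by (3.1). In increasing order, the exponents form pairs $(t,t+q_r)$ with opposite signs.

The sum of an even number of initial terms $\epsilon_t\beta^{-t}$ is $o(1)$. To see this, expand the number of terms in base two. The sum splits into blocks of moduli $|P_i(\beta^{-1})|$ with distinct $i>r$, and these moduli have total at most $4^{-3^r}$.

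Given $j$, let $t$ be a nearest exponent, and put $l=j-t$. The exponents are at least $q_r$ apart, so the first sum in (4.7) is $\epsilon_tg_l+o(1)$. Also $\beta^j=\beta^l+o(1)$. There are two cases.

- If $t$ is the first member of its pair, then $h_w(j)=\epsilon_t\mathbf 1_{l\ge0}+o(1)$. By (4.5), the value of (4.7) is $\epsilon_t\alpha\lambda^l+o(1)$ modulo one.
- If $t$ is the second member, then $h_w(j)=-\epsilon_t\mathbf 1_{l<0}+o(1)$. The value is $-\epsilon_t\alpha'\lambda^{-l}+o(1)$ modulo one.

This proves the claim. Fix such an $r$.

*Third stage.* By (4.7), Young's inequality and Lemma 5,

$$\sum_{j\le N_w}\operatorname{dist}(\theta_w\lambda^j,\mathbf Z)^2\le C2^w.$$

Put $\omega_w=|\theta_w|\lambda^{N_w}$. Then (4.1) and (4.6) give $|\hat\nu(\omega_w)|\ge\exp(-C2^w)$.

On the other hand, $|\theta_w|\ge|\alpha|\prod_{q\ge1}(1-\lambda^{-q})>0$, so $\log\omega_w\ge c\,4^{3^w}$ for large $w$. If $\dim\nu$ were one, Lemma 6 would give $|\hat\nu(\omega_w)|\le C\exp(-c3^w)$. This is impossible for large $w$. □

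*Remark.* With $m$ pairs of conjugates on the unit circle, simultaneous Dirichlet approximation replaces the exponent $3$ in §3 by $1+2/m$. For $m\ge2$ this does not exceed the factor $2$ by which the squared norm grows. We therefore do not decide the equivalent assertions of Theorem 5 for any Salem number of degree at least six.

## §5. An Illustrative Example

Let $\chi_1,\chi_2,\chi_3$ be smooth functions of period one. On $[0,1]$, let them be supported in the first, second and last third respectively, each with integral one. Let $\Omega$ be a real $5\times5$ matrix such that

$$e^\Omega(u_1,\dots,u_5)=(u_2,\dots,u_5,u_1).$$

It exists because this permutation belongs to $SO(5)$. Denote by $e_1,\dots,e_5$ the unit vectors, and consider in $\mathbf C^5=\mathbf R^{10}$ the equation

$$\frac{du}{dt}=\chi_1(t)\,\bar u_1u_2u_3u_4\,e_5-\chi_2(t)\,u_2u_3u_4\bar u_5\,e_1+\chi_3(t)\,\Omega u. \tag{5.1}$$

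Take $M=\{|u_1|=\dots=|u_4|=1,\ u_5=0\}$. For an initial value in $M$, the first term sets $u_5$ equal to $\bar u_1u_2u_3u_4$. The second term then brings $u_1$ to zero, and the third shifts the coordinates. Thus the period map on $M$ is

$$(u_1,u_2,u_3,u_4)\longmapsto(u_2,u_3,u_4,\bar u_1u_2u_3u_4).$$

In angular coordinates this is the companion matrix of

$$f(T)=T^4-T^3-T^2-T+1 .$$

The roots satisfy $T+T^{-1}=(1\pm\sqrt{13})/2$, and the largest is the Salem number $\lambda=1.72208\ldots$. Assumption 1 holds even if only $u_1$ is observed, since four consecutive values of $u_1$ give the four angles.

There is no homoclinic pair. Indeed, a point whose orbit tends to zero in both directions has a lift in $V^u$ and a lift in $V^s$. Their difference is an integer vector in $V^s\oplus V^u$, which vanishes by the irreducibility of $f$. So both lifts are zero.

Theorems 3 and 4 therefore apply to (5.1). For every true solution with initial value in $M$, every $K$, and all sufficiently small $\sigma$,

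$$\exp(-C\sigma^{-5.42})\le\liminf_{N\to\infty}\frac{\mathbf E\|\hat x-x\|_N^2}{N}\le\limsup_{N\to\infty}\frac{\mathbf E\|\hat x-x\|_N^2}{N}\le\exp(-K\sigma^{-2}).$$

For a uniformly distributed initial value, the lower bound holds for every estimate.

By Theorem 6, the Bernoulli convolution with ratio $1/\lambda$ has dimension less than one. The same is true for the Salem root $1.88320\ldots$ of $T^4-2T^3+T^2-2T+1$. Neither number is a Pisot number.
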